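# A Square-Root Law for Trajectory Tracking by Generically Coupled Robots with Limited Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the size of a broadcast packet limits trajectory tracking by $N$ robots holding a common load. Each robot actuates and senses $d$ coordinates, and a sensor on the load broadcasts $r$ real numbers per sample. Suppose that the kinematics is square and that its Jacobians at the sampling instants are generic. Then the least number of samples in which a locally Lipschitz controller cancels the tracking error to first order is $\Theta\big(1+Nd/(r+d\sqrt N)\big)$. With no broadcast it lies between $\sqrt N-\frac12$ and $2\sqrt N+14$, and the upper bound is attained by relaying measurements through the load.

For the linearized kinematics with noise, fixed $d$, and well-conditioned, densely coupled Jacobians, we construct linear controllers whose mean-square error obeys the same upper bound. For suitable orthogonal Jacobians, no linear controller with polynomially bounded broadcast power improves on it by more than a logarithmic factor. The matching lower bounds use the variation of the Jacobian along the reference. For a constant generic Jacobian and no broadcast, we prove the weaker lower bound $N^{1/3}-1$.

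## 1 Introduction

Robots that carry a load together can coordinate by radio, or through the motion and forces of the load itself [2,3]. Rossi et al. [1] studied the first option under sampled communication. Their inverse-kinematics controller for square systems combines sampled feedback with a continuous feedforward term. It needs one packet per sample, in which a *pivot* on the load broadcasts its configuration.

The number of packets does not grow with the team, but their length does. In [1], robot $i$ has $n_i$ position coordinates and $m_i$ internal coordinates, and the pivot has $m_V$. Squareness means $m_V=\sum_i(n_i-m_i)$. If every robot constrains the load, the packet therefore holds at least $N$ numbers. This count stops the rigid-load examples of [1] at six robots. A larger square team needs an articulated or deformable load, whose configuration is expensive to transmit. This leads to our question: how well can a large square team track with short packets, or with none?

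Decentralized controllers are known to be able to signal through the plant [4,5]. Park and Sahai [6] related stabilizability to cut-set conditions for this implicit channel, and Chen and Gündüz [7] designed signaling for a leader and a follower. Generic decentralized pole placement [8] gives deadbeat control in a time bounded by the closed-loop order. Distributed function computation by observability [9] takes up to $N$ rounds. Scaling limits of local feedback are known on lattices [10]. To our knowledge, the time needed for decentralized error correction under generic coupling has not been determined.

Our constructions borrow from wireless relaying. Rankov and Wittneben [11] showed that about $g^2$ relays can neutralize interference among $g$ links, and Dana and Hassibi [12] used matched-filter relays in a similar regime. Over exponentially long blocks, interference alignment does better and reaches the cut-set bound [13]. A proof that $\sqrt N$ is optimal for control thus needs an argument other than a cut-set bound.

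### 1.1 Preview of Key Results

We show that signaling through the load is worth about $d\sqrt N$ broadcast numbers per sample.

- For generic time-varying Jacobians, every locally Lipschitz controller needs at least $Nd/(r+d\sqrt N)-\frac12$ samples to cancel the error to first order. Memory, time variation and full knowledge of the model are allowed.
- A communication-less controller does so in at most $2\sqrt N+14$ samples, for generic constant or time-varying Jacobians. Relying on a fixed-length broadcast alone would take order $N$ samples. Theorem 1 combines these bounds and extends them to generically sensed plants with dynamics.
- Under noise, the same law gives the worst-case mean-square error of linear controllers, up to logarithmic factors. This holds for the linearized kinematics with fixed $d$, well-conditioned dense coupling and polynomial broadcast power (Theorem 2).

The lower bounds concern unstructured coupling. Special mechanisms can be easier: a block-diagonal Jacobian needs one sample.

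### 1.2 Paper Outline

Section 2 gives the model and Section 3 the control architectures. Section 4 proves the limitations, and Section 5 analyzes the proposed controller. Section 6 treats noise and Section 7 concludes. Supporting lemmas and the proof of Theorem 2 are in the appendices.

## 2 System Model and Problem Formulation

### 2.1 Kinematics of Multi-Robot Systems

Let $N\ge4$ and $n=Nd$. The robot positions $p\in\mathbb R^n$ and the configuration $q\in\mathbb R^n$ satisfy
$$p=h(q),\qquad \dot p=u .$$
This is the square model of [1] with all coordinates assigned to the load. Vectors are split into $N$ blocks of size $d$. Robot $i$ commands $u_i$ and reads $q_i$ at the instants $tT$, $t=0,1,\dots$

The $C^2$ map $h$ and the $C^1$ reference $q^r$ are known in advance. The Jacobian $A_q=Dh(q)$ is invertible along the reference. Write $A_t=A_{q^r(tT)}$ and $B_t=A_t^{-1}$.

We keep the feedforward term of [1] and add a sampled correction $v_t$:
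$$u(\tau)=A_{q^r(\tau)}\dot q^r(\tau)+v_t/T,\qquad \tau\in[tT,(t+1)T).$$
Near the reference, the errors $x_t=p(tT)-h(q^r(tT))$ and $y_t=q(tT)-q^r(tT)$ obey
$$x_{t+1}=x_t+v_t,\qquad y_t=B_tx_t+O(|x_t|^2).\tag{1}$$
Robot $i$ must cancel $x_{t,i}$, but it sees only $y_{t,i}$.

### 2.2 Plants with Dynamics

Theorem 1 covers any sampled error system that has an equilibrium at the origin and is differentiable there. Its linearization is
$$x_{t+1}=F_tx_t+G_tv_t,\qquad y_t=C_tx_t,\tag{2}$$
where $v_t,y_t\in\mathbb R^{Nd}$ and now $x_t\in\mathbb R^n$ with $n=\ell Nd$ for an integer $\ell\ge1$.

**Assumption 1.** Every $F_t$ is invertible. The $n\times n$ matrix that maps any $\ell$ consecutive inputs to the subsequent state is invertible.

In particular, $G_t$ has full column rank. Model (1) is the case $\ell=1$, $F_t=G_t=I$, $C_t=B_t$.

A property holds for *generic* $(C_t)$ if it holds outside a proper algebraic subset of the finitely many matrices involved. The matrices $F_t,G_t$ stay fixed.

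### 2.3 Examples

Every sequence $A_t$ with positive determinants arises from a smooth kinematic map. Choose a smooth path of invertible matrices with $A(tT)=A_t$, let $q^r(\tau)=\tau e_1$, and set
$$h(\tau e_1+z)=\int_0^\tau A(s)e_1\,ds+A(\tau)z,\qquad z\perp e_1 .$$
Then $Dh(q^r(\tau))=A(\tau)$. If all $A_t$ lie in $SO(n)$, so can the path, and the mechanism is then perfectly conditioned along the whole reference.

Now take any mechanism whose reference has distinct sampled points. Its Jacobians at these points can be perturbed independently. An arbitrarily small smooth change of $h$ therefore makes them generic.

## 3 Control Architectures

The pivot is allowed to know the entire state history. At sample $t$ it broadcasts $b_t\in\mathbb R^r$, and the robots then act:
$$b_t=\chi_t(x_0,\dots,x_t),\qquad v_{t,i}=\varphi_{t,i}(y_{0,i},\dots,y_{t,i},b_0,\dots,b_t).\tag{3}$$
The maps $\chi_t,\varphi_{t,i}$ vanish at the origin and are Lipschitz near it. This prevents packing many real numbers into one. The maps may depend on the model and the reference in any way.

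**Decentralized control** is the case $r=0$. We call a decentralized linear controller *local*.

**Distributed communication control** is the case $0<r<n$.

**Centralized control** is the case $r=n$.

**Definition 1.** A controller *settles in $H$ samples* if $x_H=o(|x_0|)$ as $x_0\to0$. The least such $H$ over all controllers (3) is denoted by $H^*(r)$.

For instance, the controller of [1] with gain $1/T$ settles in one sample.

**Theorem 1.** Under Assumption 1, for generic $(C_t)$ and all $0\le r\le n$,
$$\max\Big\{\ell,\ \frac{n}{r+d\sqrt N}-\frac12\Big\}\ \le\ H^*(r)\ \le\ \min\Big\{\frac nr,\ \frac{2n}{d\sqrt N}\Big\}+14\ell ,$$
where $n/0=\infty$. Hence $H^*(r)=\Theta\big(\ell+n/(r+d\sqrt N)\big)$ with absolute constants.

The proof is completed in Section 5.

### 3.1 Proposed Relay Architecture

Let $g=\lfloor\sqrt N\rfloor-1$. Divide the robots into $\lceil N/g\rceil$ groups of at most $g$, and put $M=\ell\lceil N/g\rceil$. The controller has scalar gains $\lambda,\mu$ and gains $D_{us}$, $1\le u,s\le M$. Each $D_{us}$ is block diagonal, with one $d\times d$ block per robot.

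1. **Listen.** With zero input, collect $\xi=(y_0,\dots,y_{\ell-1})$. Split it into blocks $\xi_1,\dots,\xi_M$, where $\xi_s$ is one reading of one group $I_s$.
2. **Send.** For $s=1,\dots,M$, group $I_s$ applies the input $\lambda\xi_s$ and the others apply zero. Call the next reading of the whole team $\eta_s$.
3. **Relay.** For $u=1,\dots,M$, the team applies $\sum_sD_{us}\eta_s$. Group $I_u$ stores its next reading $\zeta_u$.
4. **Correct.** The vector $\zeta=(\zeta_1,\dots,\zeta_M)$ has the layout of $\xi$. Apply $\mu\zeta$ as the next $\ell$ inputs.

Each robot uses only its own readings. Since $N\le g^2+4g+3$, we have $\lceil N/g\rceil\le g+7$. The total number of inputs is therefore
$$H=2M+2\ell-1\le2\ell(\sqrt N+7).\tag{4}$$

## 4 Limitations on the Settling Time

We start with the negative result. Local controllers have about $Nd^2H^2/2$ gains. The proof compares this number with the number of conditions needed to lower the rank of the closed-loop map.

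We use three standard facts about semialgebraic sets [14]:

- A semialgebraic map does not increase dimension, and preserves it if injective.
- The dimension of a set is at most that of its projection plus the largest fiber dimension.
- A set of less than full dimension lies in a proper algebraic subset.

**Proposition 1.** Under Assumption 1, for generic $(C_t)$,
$$H^*(r)\ge\frac n{r+d\sqrt N}-\frac12 .$$

*Proof.* Fix $H$ and put $k=n-rH$. If $k\le0$, then $H$ already satisfies the bound, so let $k\ge1$.

By Lemma A.1, settling in $H$ samples yields a linear controller with $x_H=0$ for (2). Its $rH$ broadcast values are linear in $x_0$, so they all vanish on a subspace of dimension at least $k$. Deleting the broadcast does not change the trajectories that start there. We obtain a local controller with gains
$$\theta\in\mathbb R^P,\qquad P=Nd^2H(H+1)/2,$$
whose map $\Phi:x_0\mapsto x_H$ has rank at most $n-k$.

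Let $F_{s:0}=F_{s-1}\cdots F_0$. List the rows of $C_sF_{s:0}$ as $c_1^\top,c_2^\top,\dots$, going *backward* from $s=H-1$ to $s=0$. This is an invertible linear change of the variables $C=(C_0,\dots,C_{H-1})$. By Lemma A.2, $\Phi$ is the last term of a sequence
$$Z_0=F_{H:0},\qquad Z_l=Z_{l-1}+\psi_lc_l^\top ,$$
where $\psi_l$ is a polynomial in $\theta,c_1,\dots,c_{l-1}$.

Suppose that $Z$ has rank $\rho$ and $Z'=Z+\psi c^\top$ has rank $\rho-1$. The row space of $Z$ is contained in that of $Z'$ plus $\mathbb Rc$, and the dimensions force equality. So $c$ lies in the row space of $Z$. Likewise $\psi=Za$ for some $a$, which we fix given $Z$ and $\psi$. Then $Z'=Z(I+ac^\top)$, and the rank drop requires $c^\top a=-1$. Thus $c$ lies in an affine space of dimension $\rho-1$ determined by $Z$ and $\psi$.

The matrix $Z_0$ is invertible, and each step changes the rank by at most one. For each $j=1,\dots,k$, some step therefore lowers the rank from $n-j+1$ to $n-j$. At that step the new row is confined to a set of codimension $j$, given the earlier variables.

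There are finitely many choices of these steps. The set of pairs $(\theta,C)$ with $\operatorname{rank}\Phi\le n-k$ thus has dimension at most
$$P+HNdn-k(k+1)/2 .$$
Its projection onto the $HNdn$ variables $C$ lies in a proper algebraic subset unless $P\ge k(k+1)/2$. That inequality implies $n-rH\le d\sqrt N\,(H+\frac12)$, and hence the claimed bound. Only finitely many pairs $(r,H)$ have to be excluded. ∎

The proof uses a different matrix at each sample. For point stabilization we obtain a weaker bound.

**Proposition 2.** In (1), let $B_t=B$ be constant and generic. Then $H^*(0)>N^{1/3}-1$.

*Proof.* Suppose that local gains $\theta\in\mathbb R^P$ give $x_H=0$, with $B$ invertible. Put $z=Bx_0$ and $\pi_t=x_t-x_0$, so that $y_t=z+B\pi_t$. Given $\theta$ and any $z$, the loop can be simulated by querying $B\pi_1,\dots,B\pi_H$. The last of these equals $-z$.

Let $S$ be the span of all vectors queried so far, initially zero. Repeat the following run $\lfloor n/H\rfloor$ times. Take the first standard basis vector $z\notin BS$. Simulate the loop, querying only vectors outside $S$, and stop as soon as $z\in BS$.

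The last answer of run $j$ lies in the span of $z$ and the earlier answers. This is a known subspace of dimension at most $jH$. After all runs, query standard basis vectors outside $S$ until $S=\mathbb R^n$.

The map from $(\theta,B)$ to $\theta$ and the $n$ answers is injective and semialgebraic. The set of successful pairs therefore has codimension at least
$$\sum_{j=1}^{\lfloor n/H\rfloor}(n-jH)\ge\frac{n(n-H)}{2H}.$$
For generic $B$, this cannot exceed $P$. Hence $H^2(H+1)\ge N-H/d$, and $(H+1)^3>N$. ∎

## 5 Settling Time and Convergence of the Relay Controller

Let $E_t=C_{t+1}G_t$ be the effect of an input on the next reading.

**Assumption 2.**

1. With zero input, the map $x_0\mapsto(y_0,\dots,y_{\ell-1})$ of (2) is invertible.
2. For all groups $I,J$ and all samples $t<t'$ of the protocol, the linear map that takes a block-diagonal $D$ to the submatrix $(E_{t'}DE_t)_{I,J}$ is onto.

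These are rank conditions that can be checked offline.

**Proposition 3.** Under Assumptions 1 and 2, there are gains for which the relay controller settles in the time (4).

*Proof.* Work with (2), and use $\xi$ in place of $x_0$. The readings of the send phase are
$$\eta=(\lambda W+R)\xi .$$
Here $W$ and $R$ do not depend on the gains. The matrix $W$ is block lower triangular, and $W_{ss}$ consists of the columns $I_s$ of the relevant $E_t$.

With $\mathbf D=(D_{us})$, the stored readings are
$$\zeta=V\mathbf D\eta+R'\xi .$$
Here $V$ is block lower triangular and independent of the gains, and $V_{uu}$ consists of the rows $I_u$ of the relevant $E_{t'}$. The matrix $R'$ does not depend on $\mathbf D$.

Let $\mathcal G$ and $\mathcal G'$ map the correction inputs and the relay inputs, respectively, to $x_H$. The matrix $\mathcal G$ is invertible by Assumption 1. Then
$$x_H=\big[(\mu\mathcal GV+\mathcal G')\,\mathbf D\,(\lambda W+R)+R''\big]\xi,\tag{5}$$
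where $R''$ does not depend on $\mathbf D$.

The map $\mathbf D\mapsto V\mathbf DW$ is onto $\mathbb R^{n\times n}$. Indeed, its block $(u,s)$ equals $V_{uu}D_{us}W_{ss}$ plus terms in $D_{u's'}$ with $u'-s'<u-s$. By Assumption 2, the blocks can be assigned in order of increasing $u-s$.

Divided by $\lambda\mu$, the part of (5) that is linear in $\mathbf D$ tends to $\mathcal GV\mathbf DW$ as $\lambda,\mu\to\infty$. It is therefore onto for large $\lambda,\mu$. Fix such values, and solve a linear system for $\mathbf D$ that makes the bracket vanish. Lemma A.1 concludes. ∎

**Proposition 4.** Under Assumption 1, Assumption 2 holds for generic $(C_t)$. If $F_t=F$ and $G_t=G$ are constant, it also holds for generic constant $C$.

*Proof.* There are finitely many conditions, each asking that a polynomial matrix have full rank. One example per condition suffices.

For condition 1, the matrices $C_tF_{t:0}$ can be chosen freely. In the constant case, take an invertible $S$ with $SF=F^\top S$ and put $C=G^\top S$. The observability matrix is then $[G,FG,\dots,F^{\ell-1}G]^\top S$, which is invertible.

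For condition 2, at least $N-2g\ge g^2$ robots lie outside $I\cup J$. Assign a different one, $i(a,b)$, to each $(a,b)\in I\times J$. Let $E$ have identity blocks at the positions $(a,i(a,b))$ and $(i(a,b),b)$, and zeros elsewhere. Then block $(a,b)$ of $EDE$ is the $i(a,b)$-th diagonal block of $D$, so the map is onto. Since $G_t$ has full column rank, we can choose the sensing matrices so that $E_t=E$ for all $t$. ∎

*Proof of Theorem 1.* The $HNd$ inputs must cancel a free response of rank $n$, so $H\ge\ell$. Proposition 1 gives the other lower bound.

Propositions 3 and 4 give the upper bound $2\ell\sqrt N+14\ell$, and $\ell\sqrt N=n/(d\sqrt N)$. Alternatively, the pivot sends $x_0$ in $\lceil n/r\rceil$ packets and the robots cancel it with $\ell$ inputs. This takes $\lceil n/r\rceil+\ell-1$ samples. ∎

**Corollary 1.** In (1), let the reference be periodic with period a multiple of $T$, and let Assumption 2 hold from every starting sample. Restart the relay controller every $H$ samples. For small initial errors there is a constant $c$ such that
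$$|x_{(j+1)H}|\le c\,|x_{jH}|^2,$$
and $|q(\tau)-q^r(\tau)|\le c\,|x_{jH}|$ throughout cycle $j$.

*Proof.* There are finitely many cycle maps. Each is $C^2$ and has zero derivative at the origin. Between samples, $p-h(q^r)$ interpolates the $x_t$ linearly. The local inverses of $h$ are uniformly Lipschitz along the compact reference. ∎

**Remark 1 (Monotonicity).** The convergence in Corollary 1 is doubly exponential and uses no wireless link. It is not monotone in the sense of [1], since the robots leave the reference in order to signal. The gains may also be large. The next section accounts for these transients and for noise.

## 6 Tracking Error under Noise

Consider the linearized kinematics, with $n=Nd$:
$$x_{t+1}=x_t+v_t+w_{t+1},\qquad y_t=B_tx_t+\nu_t,\qquad b_t=\chi_t(x_0,\dots,x_t)+\beta_t .$$
Here $x_0=w_0$. The noises are independent, with zero mean and identity covariance.

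Let $J^*(r)$ be the infimum of
$$J=\limsup_{H\to\infty}\frac1{nH}\sum_{t<H}\mathbb E|x_t|^2$$
over all linear controllers (3) with broadcast power $\mathbb E|b_t|^2\le n^3$. No bound is placed on their gains or memory. Signaling motions count toward $J$, and $J\ge1$ always.

**Assumption 3 (Dense coupling).** There are $\kappa\ge1$ and $\gamma>0$ such that, for all $t$:

1. $\|A_t\|\le\kappa$ and $\|B_t\|\le\kappa$.
2. In each row of $A_t$ and each column of $B_t$, the fourth powers of the entries sum to at most $\kappa^4/n$.
3. Each row of $B_t$ has at most $n/(16\kappa^8)$ entries of modulus below $\gamma/\sqrt n$.

Normalized Hadamard matrices satisfy this with $\kappa=\gamma=1$. Constant sequences are allowed.

**Theorem 2.**

(a) Under Assumption 3, for all $0\le r\le n$,
$$J^*(r)\le C(\kappa,\gamma)\,\min\{\sqrt n,\ n/r\}.$$

(b) There is an absolute $c>0$ with the following property. For every $d$ and all large $N$, some periodic sequence $B_t\in SO(n)$ satisfies Assumption 3 with $\kappa=2$, $\gamma=2^{-14}$, and for all $0\le r\le n$,
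$$J^*(r)\ge c\,\min\Big\{\sqrt{\frac N{\log n}},\ \frac n{r\log n}\Big\}.$$

Part (a) replaces exact interference cancellation by averaging over prestored signs (Appendix B). Part (b) replaces the rank count of Proposition 1 by a determinant inequality (Appendix C).

**Remark 2 (Distributed versus centralized control).** Centralized control has $J=\Theta(1)$. Fix $d$ and the packet length. On the mechanisms of part (b), the best linear controller then has an error between orders $\sqrt{N/\log N}$ and $\sqrt N$. The upper end is reached with the radio switched off.

## 7 Conclusions and Future Work

Under generic time-varying coupling, decentralization slows first-order error correction by a factor of order $\sqrt N$. A broadcast changes this order only when its length exceeds order $d\sqrt N$. For the linearized kinematics with fixed $d$ and dense coupling, the worst-case mean-square error of linear controllers follows the same law up to logarithms.

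Three questions remain open. For a constant generic Jacobian, our bounds leave a gap between $N^{1/3}$ and $N^{1/2}$. Theorem 2(b) does not cover nonlinear controllers. Finally, all our controllers use an exact model, and we have not studied their tolerance to model error.

## Appendix A. Useful Lemmas

**Lemma A.1.** Some controller (3) settles in $H$ samples if and only if some linear controller (3) gives $x_H=0$ for (2) from every $x_0$.

*Proof.* Sufficiency is the chain rule.

For necessity, replace each plant and controller map $f$ by $f(\epsilon\,\cdot)/\epsilon$ and let $\epsilon\to0$. The plant converges locally uniformly to (2). By Arzelà–Ascoli, the controller maps converge along a subsequence to Lipschitz maps. In the limit loop, $x_H\equiv0$.

All signals of this loop are Lipschitz functions of $x_0$. By Rademacher's theorem, they are all differentiable at some point. If a signal $v$ is a Lipschitz function of a list $z$ of signals, then $\ker Dz\subset\ker Dv$ at that point. Hence $Dv=K\,Dz$ for some matrix $K$. These matrices define a linear controller of the form (3), whose map $x_0\mapsto x_H$ is $Dx_H=0$. ∎

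**Lemma A.2.** For (2) with a local controller, the map $x_0\mapsto x_H$ is
$$\Phi=F_{H:0}+\sum_{s<H}\Psi_sC_sF_{s:0},$$
where $\Psi_s$ is a polynomial in the gains and in $C_{s+1},\dots,C_{H-1}$ only.

*Proof.* Write $x_t=F_{t:0}x_0+z_t$. Then $z$ is the response of the same loop, started at rest, to the inputs $C_sF_{s:0}x_0$ added to the readings $y_s$. An input added to $y_s$ leaves $z_0,\dots,z_s$ at zero. Its effect $\Psi_s$ on $z_H$ therefore does not involve $C_0,\dots,C_s$. ∎

The next lemma adapts the superharmonicity of negative powers of Gram determinants, known from shrinkage estimation [15,16].

**Lemma A.3.** Let $B_0,B_1,\dots$ be independent and Haar distributed on $SO(n)$, and put $m=\lfloor n/4\rfloor$. Fix a horizon and a local controller for the linearization of (1), independently of the $B_t$. Let $X$ be the first $m$ rows of $\Phi$. Then
$$\mathbb P\big(\det XX^\top\le2^{-m}\big)\le2^{-m^2}.$$

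*Proof.* Let $f(Y)=(\det YY^\top)^{-m}$. By Markov's inequality, it suffices to show $\mathbb Ef(X)\le1$.

By Lemma A.2, $X=[I_m\ 0]+\sum_s\Psi_sB_s$, where the $m\times n$ matrix $\Psi_s$ depends only on later $B_t$. Reveal the $B_s$ backward in time. Write $\Psi_s=\sum_{l\le m}\psi_lo_l^\top$ with orthonormal $o_l$, and reveal the vectors $B_s^\top o_l$ one at a time.

Each step has the form $Y\mapsto Y+\psi c^\top$. Given the past, $c$ is uniform on the unit sphere of a subspace $\mathcal E$ of codimension at most $m-1$. Since $f([I_m\ 0])=1$, it remains to show that no step increases $f$ in conditional mean.

We may assume $f(Y)<\infty$ and $\psi\ne0$. Left multiplication by an invertible matrix scales $f$ by a constant, so we may also assume $\psi=e_1$. Let $a$ be the first row of $Y$, and let $\Pi$ project onto the orthogonal complement of the other rows. Then $f(Y+\psi c^\top)$ is a constant multiple of $|\Pi(a+c)|^{-2m}$.

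Put $\phi(c)=\epsilon+|\Pi(a+c)|^2$, and let $\Pi_{\mathcal E}$ project onto $\mathcal E$. The Laplacian on $\mathcal E$ satisfies
$$\Delta_{\mathcal E}\,\phi^{-m}\le2m\,\phi^{-m-1}\big(2m+2-\operatorname{tr}(\Pi_{\mathcal E}\Pi)\big)\le0,$$
because $\operatorname{tr}(\Pi_{\mathcal E}\Pi)\ge n-2m+2\ge 2m+2$. The spherical mean of $\phi^{-m}$ is thus at most its value at $c=0$. Let $\epsilon\downarrow0$ and use monotone convergence. ∎

## Appendix B. Proof of Theorem 2(a)

For $r\ge1$, let the pivot send $r$ coordinates of $x_t$ at a time in cyclic order, and let their owners subtract the received values. Every coordinate then has variance at most $\lceil n/r\rceil+1$, and the power constraint holds. This gives the bound of order $n/r$.

For the bound of order $\sqrt n$ we use no broadcast, and treat each of the $n$ coordinates as a separate station. Let $k=\lceil K_0\sqrt n\rceil$, with $K_0\ge1$ chosen below. Constants $C$ depend only on $\kappa$ and $\gamma$.

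**The controller.** Consider one cycle $t=0,\dots,2k$, and put $\pi_t=v_0+\dots+v_{t-1}$. Then
$$y_t=B_t\pi_t+\varepsilon_t,\qquad \varepsilon_t=B_t(x_0+w_1+\dots+w_t)+\nu_t,$$
and
$$\mathbb E|\varepsilon_t|^2\le\sigma^2:=\kappa^2(\mathbb E|x_0|^2+2kn)+n .$$
Let $S_1,\dots,S_{2k}$ be diagonal matrices of independent random signs $S_{t,j}$, to be fixed at the end. Let $\mathcal I_{tj}=\{i:|B_{t,ji}|<\gamma/\sqrt n\}$.

- **Send.** For $1\le s\le k$, set $\pi_s=S_sy_0$. Station $i$ then computes the vector
$$z_i=\frac1k\sum_{s=1}^kA_0S_sA_se_i\,y_{s,i}\in\mathbb R^n .$$
- **Relay.** For $k<t\le2k$, set $\pi_t=n^{-1/4}a_t$, where
$$a_{t,i}=\sum_{j:\ i\notin\mathcal I_{tj}}S_{t,j}\,z_{i,j}/B_{t,ji}.$$
- **Correct.** Set $\pi_{2k+1}=-\hat x$, where
$$\hat x=\frac{n^{1/4}}k\sum_{t=k+1}^{2k}S_ty_t=\frac1k\sum_{t=k+1}^{2k}S_t\big(B_ta_t+n^{1/4}\varepsilon_t\big).$$

**Send phase.** Since $A_sB_s=I$, we have $\sum_iz_i=A_0y_0+\frac1k\sum_sA_0S_sA_s\varepsilon_s$. Hence
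$$\mathbb E\Big|\sum_iz_i-A_0y_0\Big|^2\le C\sigma^2/k.\tag{6}$$

Write $\mathbb E_S$ for expectation over the signs. Coordinate $j$ of $\mathbb E_S(S_sA_se_iy_{s,i})$ is $A_{s,ji}B_{s,ij}y_{0,j}$. By Cauchy–Schwarz and Assumption 3, $\sum_iA_{s,ji}^2B_{s,ij}^2\le\kappa^4/n$. This gives the first of the bounds
$$\sum_i|\mathbb E_Sz_i|^2\le\kappa^6|y_0|^2/n,\qquad \sum_i\mathbb E|z_i-\mathbb E_Sz_i|^2\le C\sigma^2/k.\tag{7}$$
The second follows from independence over $s$ and $\mathbb E|y_s|^2\le C\sigma^2$.

**Relay phase.** By (7) and $k\ge\sqrt n$,
$$\mathbb E|a_t|^2\le\frac n{\gamma^2}\sum_i\mathbb E|z_i|^2\le C\sqrt n\,\sigma^2 .$$
So $\mathbb E|\pi_t|^2\le C\sigma^2$ for all $t\le2k$.

Condition on $x_0$, the noises and $S_1,\dots,S_k$. The terms of $\hat x$ are then independent. Term $t$ has mean $\sum_iz_i-o_t$, where $o_{t,j}=\sum_{i\in\mathcal I_{tj}}z_{i,j}$ is the omitted part. Therefore
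$$\mathbb E\Big|\hat x-\sum_iz_i+\frac1k\sum_to_t\Big|^2\le C\sqrt n\,\sigma^2/k.\tag{8}$$

**Omitted part.** Cauchy–Schwarz, (7) and Assumption 3 give
$$|\mathbb E_So_t|^2\le\frac n{16\kappa^8}\sum_i|\mathbb E_Sz_i|^2\le\frac{|y_0|^2}{16\kappa^2}.\tag{9}$$

Let $\Pi$ project onto the coordinates in $\mathcal I_{tj}$. Then $o_{t,j}$ is the average over $s$ of
$$e_j^\top A_0S_sA_s\Pi\,(B_sS_sy_0+\varepsilon_s).$$
Each of these terms is a quadratic form plus a linear form in its own signs. Its variance over the signs is at most
$$\max_lA_{0,jl}^2\,\big(2\kappa^4|y_0|^2+\kappa^2|\varepsilon_s|^2\big).$$
Assumption 3 gives $A_{0,jl}^2\le\kappa^2/\sqrt n$. Summing over $j$, we get
$$\mathbb E|o_t-\mathbb E_So_t|^2\le C\sqrt n\,\sigma^2/k.\tag{10}$$

**Contraction.** By (6) and (8)–(10), for $K_0$ large enough in terms of $\kappa$ and $\gamma$,
$$\big(\mathbb E|\hat x-A_0y_0|^2\big)^{1/2}\le\Big(\frac1{4\kappa}+\frac C{\sqrt{K_0}}\Big)\sigma\le\frac\sigma{3\kappa}.$$
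Since $x_{2k+1}=(A_0y_0-\hat x)-A_0\nu_0+w_1+\dots+w_{2k+1}$, it follows that
$$\mathbb E|x_{2k+1}|^2\le\tfrac14\mathbb E|x_0|^2+Ckn .$$
Also, the average of $\mathbb E|x_t|^2$ over the cycle is at most $C\sigma^2$.

By Markov's inequality, some deterministic choice of signs satisfies both of these bounds within a factor 3. Fix such signs offline, cycle by cycle. The contraction factor is then $3/4$, so $\mathbb E|x|^2\le Ckn$ at the start of every cycle. Hence $J\le Ck$. ∎

## Appendix C. Proof of Theorem 2(b)

Throughout, $n$ is large, $m=\lfloor n/4\rfloor\ge n/5$, and logarithms are natural. Let $H_0=\lfloor\frac1{30}\sqrt{N/\log n}\rfloor$. Draw $H_0$ independent Haar matrices in $SO(n)$ and repeat them periodically.

**Step 1: Assumption 3 holds with probability tending to one.** Every row and column is a uniform unit vector, and $A_t=B_t^\top$. The $\ell_4$ norm is 1-Lipschitz and has mean at most $(3/n)^{1/4}$ on the sphere. By concentration on the sphere [17], it exceeds $2n^{-1/4}$ with probability $e^{-\Omega(\sqrt n)}$.

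Write a row as $\xi/|\xi|$ with $\xi$ standard Gaussian. We have $\mathbb P(|\xi_i|<2\gamma)\le1.6\gamma$. So, except with probability $e^{-\Omega(n)}$, $|\xi|\le2\sqrt n$ and at most $4\gamma n=2^{-12}n$ coordinates satisfy $|\xi_i|<2\gamma$. A union bound over all rows and columns completes the step.

**Step 2: a finite family of controllers.** Take an interval of $H\le H_0$ samples, relabeled $0,\dots,H-1$. Stack the signals, and put $\omega_t=w_0+\dots+w_t$ and $\mathbf B=\operatorname{diag}(B_t)$. The response to the noises of this interval obeys
$$x=\omega+K(\mathbf Bx+\nu)+\Gamma b,\qquad b=\Xi x+\beta.\tag{11}$$
The maps $K,\Gamma$ are strictly causal and $\Xi$ is causal. Up to reordering, $K$ is a direct sum of $dH\times dH$ matrices $K_i$, one per robot.

The gains are unbounded, so we normalize them as in the theory of the gap metric [18]. Let $U_i$ be the inverse of the lower triangular Cholesky factor of $I+K_iK_i^\top$, and put $V_i=U_iK_i$. The direct sums satisfy
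$$UU^\top+VV^\top=I.\tag{12}$$

All entries of $(U_i,V_i)$ lie in $[-1,1]$. Partition this cube into boxes of side $n^{-8}$, and choose one such pair from each box that contains one. This gives at most $n^{18Nd^2H^2}\le e^{0.02n^2}$ local controllers $\tilde K=\tilde U^{-1}\tilde V$, chosen independently of the $B_t$. Every $K$ has a representative with
$$\|U-\tilde U\|\le n^{-6},\qquad\|V-\tilde V\|\le n^{-6}.$$

For a representative, let $X^0$ be the first $m$ rows of its map $x_0\mapsto x_{H-1}$. By Lemma A.3, the inequality
$$\det X^0X^{0\top}>2^{-m}\tag{13}$$
fails with probability at most $e^{-0.027n^2}$. Up to periodicity there are at most $n^2$ intervals. We can therefore fix a sequence that satisfies Assumption 3, and satisfies (13) for all intervals and all representatives.

**Step 3: disturbances persist.** Consider any admissible linear controller. Suppose that $rH\le n/(120\log n)$ and that $\mathbb E|x_t|^2\le n^3$ on the interval. We claim that the response $\Phi$ of $x_{H-1}$ to $w_0$ satisfies
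$$\|\Phi\|_F^2\ge n/25.\tag{14}$$

The map $(w,\nu,\beta)\mapsto(x,b)$ has squared Frobenius norm at most $2Hn^3\le2n^4$. Since $|w|\le2|\omega|$, the solution map $(\omega,\nu,\beta)\mapsto(x,b)$ of (11) has norm at most $3n^2$.

Compare (11), at $\nu=0$, with the causal system
$$\tilde U(\tilde x-\omega)=\tilde V\mathbf B\tilde x+U\Gamma\tilde b,\qquad\tilde b=\Xi\tilde x+\beta.\tag{15}$$
Put $\epsilon=(U-\tilde U)(\tilde x-\omega)-(V-\tilde V)\mathbf B\tilde x$. By (12), the pair $(\tilde x,\tilde b)$ solves (11) with inputs $(\omega+U^\top\epsilon,\ V^\top\epsilon,\ \beta)$, and this change of inputs has norm $|\epsilon|$. For $|(\omega,\beta)|\le1$, the distance $\Delta$ between the two solutions thus satisfies
$$\Delta\le3n^2\cdot n^{-6}(6n^2+2\Delta+1).$$
Hence $\Delta\le20n^{-2}$.

Take $\omega=(z,\dots,z)$ in (15), and write
$$\tilde x_{H-1}=\tilde\Phi z+L\beta,\qquad\tilde b=Rz+Q\beta .$$
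Then $\|\tilde\Phi-\Phi\|\le20n^{-3/2}$, and $L,R,Q$ have norm at most $n^3$. By causality, $Q$ is lower triangular with unit diagonal.

The choice $\beta=-Q^{-1}Rz$ silences the broadcast and reduces (15) to the loop of $\tilde K$. Let $X$ and $L_1$ be the first $m$ rows of $\tilde\Phi$ and $L$. Then $X^0=X-L_1Q^{-1}R$. Define
$$Z=\begin{bmatrix}X&n^{-4}L_1\\ R&n^{-4}Q\end{bmatrix}.$$
Since $\det Q=1$, each maximal minor of $X^0$ equals $n^{4rH}$ times a different maximal minor of $Z$. Apply (13), the Cauchy–Binet formula, Hadamard's inequality and the arithmetic–geometric mean inequality:
$$2^{-m}<n^{8rH}\det ZZ^\top\le n^{8rH}(2n^6)^{rH}\big(\|X\|_F^2/m+n^{-2}\big)^m .$$
The prefactor is at most $n^{15rH}\le2^m$. Hence $\|X\|_F^2\ge m(\frac14-n^{-2})$, and (14) follows.

**Step 4: the cost.** Let $H=\min\{H_0,\lfloor n/(120\,r\log n)\rfloor\}$. If $H=0$, the theorem follows from $J\ge1$. Otherwise divide time into windows of length $H$.

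If $\mathbb E|x_t|^2>n^3$ somewhere in a window, the average of $\mathbb E|x_t|^2/n$ over it exceeds $n^2/H\ge H$. If not, (14) applies to the response of $x_t$ to $w_s$ for every pair $s\le t$ in the window. The noises are independent, so these contributions add, and the average is at least
$$\frac1{nH}\cdot\frac{H^2}2\cdot\frac n{25}=\frac H{50}.$$
Thus $J\ge H/50$. ∎
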